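# Projected Normal Mixtures on Recursively Curved Tori: A Brownian Area Law for Approximating the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biswas and Persson model $n$ angles by projecting a Gaussian vector onto a recursively curved torus in $\mathbb R^{n+1}$. We determine how many such projected normals must be mixed to approximate the flat or the surface-uniform law within a fixed total variation distance $\varepsilon\in(0,1)$, to leading order in the exponent as $n\to\infty$. We assume that the radii satisfy the embedding condition and that their consecutive partial sums have ratio at most $n$. With unrestricted covariances and the best such radii, the number is $\exp\{(\pi b_\varepsilon/(4\sqrt3)+o(1))n^{3/2}\}$, where $b_\varepsilon$ is the upper $\varepsilon$-quantile of the Brownian area $\int_0^1|B_t|\,dt$. Diagonal-plus-rank-one covariances double this exponent, and isotropic covariances raise it to order $n^2$. For radii with a fixed margin, the exponent has order $n^2$ in all three classes, with explicit constants.

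## 1 INTRODUCTION

Joint angular data are often fitted by finite mixtures (see Greco et al., 2023; Carrière et al., 2026). The number of components needed to reproduce a given law measures how expressive a family is. The uniform law is the most basic test, because it describes angles with no concentration and no dependence.

Biswas and Persson (2026) introduced a family on the recursively embedded torus of Llibre and Valls (2024), obtained by projecting an ambient Gaussian along normal fibers. They gave an exact sampler for the surface-uniform law and developed inference for isotropic and diagonal-plus-rank-one covariances. They named richer covariances and weaker conditions on the radii as directions for improvement. We ask how far such changes, combined with mixing, can take the model.

**RELATED WORK.** Finite Gaussian mixtures approximate continuous densities arbitrarily well (see Nguyen et al., 2019), and projection cannot increase total variation. The question is therefore quantitative. Ma et al. (2024) find the optimal order for approximating Gaussian location mixtures by components of a fixed covariance. Closest to our construction is the work of Berenfeld et al. (2022), who approximate densities near a submanifold of fixed dimension by Gaussians aligned with its tangent spaces.

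For the usual flat-torus models our test is trivial. The flat uniform law is a single member of the coordinatewise projected normal family of Mastrantonio (2018).

**Gap and positioning.** These results give no lower bound for the curved model. Its components may have arbitrary covariances, only their projections are observed, and the torus has $n$ different length scales. A local curvature argument is not enough either, since one line can meet the torus in $2^n$ points.

Our proof borrows several ideas. Polynomial approximation of a curve at successive scales comes from Yomdin (1987), and distortion sums come from one-dimensional dynamics (see de Melo and van Strien, 1993). Multiplying the volume of a region by that of its dual set of normals is a device from polytope approximation (Arya et al., 2012). The random choice of centers in the upper bound is the soft-covering idea of Wyner (1975).

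There are *three contributions*, all asymptotic in $n$ and subject to the radius condition (1) below. *First*, we express the optimal error through a cost function, which for the two non-isotropic classes is the area under a reflected random walk, up to a constant factor. *Second*, we optimize over the radii and obtain a sharp $\exp\{\Theta(n^{3/2})\}$ law for these classes. *Third*, we find the exact $n^2$ exponents for the radii used by Biswas and Persson.

## 2 RECURSIVELY CURVED TORUS

Let $R_1,\dots,R_n>0$, scaled so that $R_1=1$, and put $D_k=R_1+\dots+R_k$. The radii may depend on $n$. We always assume
$$2<D_k/D_{k-1}\le n,\qquad k=2,\dots,n.\tag{1}$$
The left inequality is the strong radius condition $R_k>\sum_{j<k}R_j$. The right inequality is our additional restriction. Biswas and Persson use radii with a *margin* $\delta>0$,
$$R_k=(1+\delta)D_{k-1},\qquad\text{so that}\qquad D_k=(2+\delta)^{k-1}.\tag{2}$$
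We write $\Delta_k=\log(D_k/2^{k-1})$, which increases from $\Delta_1=0$, and $\Lambda=\Delta_n$.

### 2.1 Normal-fiber coordinates

Write a point of $\mathbb R^{n+1}$ as $x=(w_n,y_n,\dots,y_1)$, and abbreviate $c_k=\cos\theta_k$ and $s_k=\sin\theta_k$. Starting from $k=n$, set
$$q_k=(w_k^2+y_k^2)^{1/2},\qquad (w_k,y_k)=q_k(c_k,s_k),\qquad w_{k-1}=q_k-R_k.\tag{3}$$
This defines the angles $\Theta(x)=(\theta_1,\dots,\theta_n)$ whenever all $q_k>0$, hence almost everywhere. A *projected normal* is the law of $\Theta(Z)$ for $Z\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$.

We use the following facts from Biswas and Persson (2026, Section 3.1). The map $x\mapsto(q_1,\theta)$ has an inverse $X(T,\theta)$, whose domain contains $(0,1]\times\mathbb T^n$ and whose Jacobian is $\prod_kq_k$. It satisfies $X(T,\theta)=F(\theta)+(T-1)\nu(\theta)$, where $F$ parametrizes the curved torus and $\nu$ is its unit normal. On the torus $q_k=\rho_k$, where $\rho_1=1$ and $\rho_k=R_k+\rho_{k-1}c_{k-1}$.

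Differentiating (3) gives $dq_k=c_k\,dw_k+s_k\,dy_k$ and $q_k\,d\theta_k=c_k\,dy_k-s_k\,dw_k$. Hence $\nabla q_a$ is a unit vector that depends only on $\theta$, and
$$\frac{\partial q_a}{\partial y_i}=s_i\prod_{a\le j<i}c_j\quad(i\ge a),\qquad \frac{\partial q_a}{\partial y_i}=0\quad(i<a).\tag{4}$$

*Remark.* The strong radius condition cannot be weakened for this parametrization. If $R_k\le D_{k-1}$, take $\theta_1=\dots=\theta_{k-2}=0$ and $c_{k-1}=-R_k/D_{k-1}$. Then $\rho_k=0$, so $F$ is not an immersion.

### 2.2 Uniform laws and a reflected random walk

The target $U$ has density $(2\pi)^{-n}\prod_j(1+\alpha_jc_j)$. For the *flat uniform law* all $\alpha_j=0$. For the *surface-uniform law*, $\alpha_j=\rho_j/R_{j+1}\in(0,1)$ for $j<n$ and $\alpha_n=0$. Every result below holds for both targets.

Define
$$P_k=\prod_{j<k}|c_j|,\qquad S_k=\log(D_kP_k),\qquad L_k=S_k-\min_{j\le k}S_j,\qquad W=\sum_{k=1}^nL_k.$$
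With $\zeta_j=\log|2c_j|$ and $S_k^0=\sum_{j<k}\zeta_j$, we have $S_k=S_k^0+\Delta_k$. Let $W^0$ be defined like $W$, with $S^0$ in place of $S$.

**Proposition 1.** *Under $U$ the following hold.*

1. *The variables $|c_j|$ are independent and distributed as under the flat law. Given all of them and the signs of $c_1,\dots,c_{j-1}$, the probability that $c_j>0$ is at least $1/2$.*
2. *The $\zeta_j$ have mean $0$, variance $\pi^2/12$, and $\mathbb Ee^{|\zeta_j|/2}<\infty$.*
3. *We have $W^0\le W\le W^0+n\Lambda$. For a standard Brownian motion $B$,*
$$n^{-3/2}W^0\xrightarrow{\ d\ }\frac{\pi}{2\sqrt3}\int_0^1|B_t|\,dt.$$

See Appendix A.1 for the proof. The embedding forces $D_k$ at least to double at each step, while $|\cos\theta|$ has geometric mean exactly $1/2$. At the boundary of the admissible radii, the walk therefore has no drift.

## 3 MIXTURES OF PROJECTED GAUSSIANS

### 3.1 The optimal error

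We consider three covariance classes, each with a cost function $\mathcal C$ on $\mathbb T^n$.

| Class | Covariance of a component | Cost $\mathcal C$ |
|---|---|---|
| full | any $\Sigma\succ0$ | $W/2$ |
| flexible | positive diagonal matrix $+\,vv^\top$ | $W$ |
| isotropic | $\sigma^2I$ | $\sum_k\log D_k$ |

The flexible class of Biswas and Persson also has a fixed covariance floor. Our lower bounds hold with any floor, and our constructions meet it after a common rescaling of the radii.

Fix the radii and a class. Let $e(M)$ be the infimum of the total variation distance from $U$ over mixtures of at most $M$ projected normals in that class. Each component has its own weight, mean and covariance.

**Theorem 2.** *There is an absolute constant $C$ such that, with $E_n=C(n^{1.4}+n^{1.05}\sqrt\Lambda)$,*
$$U(\mathcal C>\log M+E_n)-o(1)\ \le\ e(M)\ \le\ U(\mathcal C>\log M-E_n)+o(1)$$
*for each class. The terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $M\ge1$ and in the radii satisfying (1).*

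The heuristic is as follows. Moving along a tangent line through an angle $h$ in direction $k$ creates a normal displacement of about $h^2e^{S_k}$. The inner angle $\theta_j$ tolerates a displacement of about $e^{S_j}$. One component should therefore cover an angle $e^{-L_k/2}$ in direction $k$, and a volume $e^{-W/2}$ in total.

The main work is to exclude components that spread over many sheets of the torus. Typical angles contain rare patterns, which we call gates. We show that a line whose coordinates (3) change too quickly loses almost all of its typical points at a gate. This bounds the normals that one Gaussian can reach, and duality of ellipsoids then bounds the volume it covers. The proof occupies Appendices A.2–A.5.

### 3.2 Optimal radii and fixed margins

For $\varepsilon\in(0,1)$ let $M_\varepsilon=\min\{M:e(M)\le\varepsilon\}$. Define $b_\varepsilon>0$ by
$$\mathbb P\Big(\int_0^1|B_t|\,dt>b_\varepsilon\Big)=\varepsilon.$$
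This Brownian area has a continuous distribution, computed by Takács (1993), and its support is $[0,\infty)$. Hence $b_\varepsilon$ is unique.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and let $M_\varepsilon^*$ be the minimum of $M_\varepsilon$ over all radii satisfying (1). As $n\to\infty$,*
$$\log M_\varepsilon^*\sim\begin{cases}\dfrac{\pi}{4\sqrt3}\,b_\varepsilon\,n^{3/2}&\text{(full)},\\[2mm]\dfrac{\pi}{2\sqrt3}\,b_\varepsilon\,n^{3/2}&\text{(flexible)},\\[2mm]\dfrac{\log2}{2}\,n^2&\text{(isotropic)}.\end{cases}$$
*These asymptotics are attained by the radii (2) whenever $0<\delta=o(n^{-1/2})$.*

In particular, under (1), every mixture of $\exp\{o(n^{3/2})\}$ projected normals is at total variation distance $1-o(1)$ from $U$.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $\delta>0$. For the radii (2),*
$$\lim_{n\to\infty}\frac{\log M_\varepsilon}{n^2}=\begin{cases}\frac14\log(1+\delta/2)&\text{(full)},\\[1mm]\frac12\log(1+\delta/2)&\text{(flexible)},\\[1mm]\frac12\log(2+\delta)&\text{(isotropic)}.\end{cases}$$

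For the margin $\delta=0.05$ used by Biswas and Persson, the limits are about $0.0062$, $0.0123$ and $0.359$. Both theorems are proved in Appendix A.6.

## 4 DISCUSSION AND CONCLUSION

The theorems measure what each extension of the model gains on uniform targets. Replacing the flexible covariance by an arbitrary one halves the logarithm of the number of components. Shrinking the margin lowers that logarithm from order $n^2$ to order $n^{3/2}$, and no radii satisfying (1) do better. For the flat target, a common reordering of the coordinates gains nothing, since the target is permutation invariant. These are approximation bounds, so they apply to every fitting method and every sample size.

The results have limitations. They concern total variation and the two uniform laws, and we do not treat ratios $D_k/D_{k-1}>n$. The proofs require very large $n$, so they say nothing against the fits that Biswas and Persson report for $n=2$ and $n=4$. The corresponding question for a weaker distance such as MMD is left open.

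## A Theory and proofs

Throughout, $n$ is sufficiently large, (1) holds, and all implied constants are absolute. For a set, $|\cdot|$ denotes Lebesgue measure. We write $\mathbb B$ for the closed unit ball, and
$$\ell=\log n,\qquad j_0=\lceil\ell\rceil,\qquad m=\lceil30\log_2\ell\rceil,\qquad H=\exp(n^{0.4}+4n^{0.05}\sqrt\Lambda).$$
Since $\Lambda\le n\ell$, we have $H\le2^n$.

### A.1 Proof of Proposition 1

Given $\theta_1,\dots,\theta_{j-1}$, the angle $\theta_j$ has density $(1+\alpha_jc_j)/(2\pi)$. The reflection $\theta_j\mapsto\pi-\theta_j$ shows that $|c_j|$ has the flat distribution independently of the past. Given also $|c_j|$, the probability that $c_j>0$ is $(1+\alpha_j|c_j|)/2$. The later absolute values are jointly independent of $\theta_1,\dots,\theta_j$, so conditioning on them changes nothing. This proves part 1.

The mean and variance in part 2 follow from the Fourier series
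$$\log|2\cos\theta|=\sum_{p\ge1}(-1)^{p+1}\frac{\cos2p\theta}{p}.$$
The exponential moment is finite because $|\cos\theta|^{-1/2}$ is integrable.

For part 3, the inequalities follow from $L_k=\max_{j\le k}(S_k^0-S_j^0+\Delta_k-\Delta_j)$. The limit follows from Donsker's theorem and Lévy's theorem that the processes $B_t-\min_{s\le t}B_s$ and $|B_t|$ have the same law. ∎

### A.2 Typical angles

For $1\le j\le k\le n$ define
$$A_{j,k}=\frac{D_k}{D_j}\prod_{i=j+1}^k|c_i|=\exp\Big(\Delta_k-\Delta_j+\sum_{i=j+1}^k\zeta_i\Big),$$
$$\Gamma_{j,k}=\sum_{i=j+1}^kA_{i,k}\chi_i,\qquad \chi_i=\frac1{|c_i|(1-|c_{i-1}|)}.$$
Here $A_{j,k}$ is the amplification of a relative perturbation from level $k$ to level $j$, and $\Gamma_{j,k}$ will control the nonlinear error. Call $j$ a *gate for $k$* if $j_0\le j<k$ and
$$\Gamma_{j,k}\le2\ell^{12}A_{j,k},\qquad |c_j|\le\ell^{-30},\qquad c_{j-1},\dots,c_{j-m}\ge1-\ell^{-30}.$$

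Let $G$ be the set of $\theta\in\mathbb T^n$ with the following properties.

- **(G1)** $n^{-2}\le|c_k|\le1-n^{-3}$ for all $k$. In particular $\chi_k\le n^5$ and $|s_k|\ge n^{-2}$.
- **(G2)** $c_j<0$ for some $j<j_0$.
- **(G3)** $|\zeta_{j+1}+\dots+\zeta_k|\le n^{0.36}$ whenever $0<k-j\le n^{0.7}$.
- **(G4)** If $j_0\le i<k$, if $h\ge1$ is an integer, and if $A_{i,k}\ge\exp(h+n^{0.05})$, then some $j\in[i,k)$ is a gate for $k$ with $A_{j,k}\ge e^h$.

**Lemma 5.** *$U(G)\to1$, uniformly in the radii.*

*Proof.* Property (G1) fails with probability $O(n^{-1/2})$. Given the earlier angles, $c_j<0$ has probability $1/2-\alpha_j/\pi>1/6$, which gives (G2). Bernstein's inequality and a union bound give (G3).

For (G4), fix $k$ and $h$. We may assume $h\le n\ell$, since otherwise the condition is vacuous. Extend the sequence to indices $i\le0$ by independent uniform angles and $D_i=2^{i-1}$. Reveal $|c_k|,|c_{k-1}|,\dots$ in this order. As $i$ decreases, $\log A_{i,k}$ is a random walk. Its steps are $\zeta_i$ plus a deterministic nonnegative drift, and each step is at most $\ell$.

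For $1\le p\le n^{0.045}$, put $h_p=h+p\ell^2$. Let $\tau_p$ be the largest $i\le k$ with $\log A_{i,k}\ge h_p$, which exists almost surely. A *visit of trial $p$* is an index $i\in(\tau_p,k]$ with $\log A_{i,k}\ge h_p-6\ell$. Since $(m+8)\ell<\ell^2$, for $p\ge2$ these visits and $\tau_p$ all lie below $\tau_{p-1}-m-1$. When analyzing such a trial, we condition on the $|c_i|$ with $i\ge\tau_{p-1}-m$.

By the central limit theorem, from any visit the walk reaches $h_p$ within $\lceil\ell^2\rceil$ steps with probability bounded below. The expected number of visits is therefore $O(\ell^2)$. Whether $i$ is a visit is decided before $|c_i|$ and $|c_{i-1}|$ are revealed. Also,
$$\mathbb P(|c_i|<\ell^{-3})+\mathbb P(1-|c_{i-1}|<\ell^{-6})=O(\ell^{-3}).$$
Hence the following event has probability $1-O(1/\ell)$: there are at most $\ell^3$ visits, every visit has $|c_i|\ge\ell^{-3}$, and every visit $i\ne\tau_p+1$ has $1-|c_{i-1}|\ge\ell^{-6}$. This event is determined by the $|c_i|$ with $i>\tau_p$.

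Call the trial *successful* if this event occurs and, in addition, $|c_{\tau_p}|\le\ell^{-30}$ and $|c_i|\ge1-\ell^{-30}$ for $\tau_p-m\le i<\tau_p$. Given the earlier trials, the probability of success is at least $\exp\{-O(\log^2\ell)\}=n^{-o(1)}$. By Chernoff's bound, at least $n^{0.04}$ trials succeed, except with probability $\exp(-n^{0.03})$.

Suppose now that (G1) holds and that the hypothesis of (G4) holds for some $i\ge j_0$. Then every $\tau_p\ge i$. For a successful trial, separating the visits from the other indices gives
$$\Gamma_{\tau_p,k}\le\ell^3\cdot\ell^9e^{h_p}+n\cdot n^5\cdot n^{-6}e^{h_p}\le2\ell^{12}A_{\tau_p,k}.$$
Thus $\tau_p$ is a gate of the required kind if $c_{\tau_p-1},\dots,c_{\tau_p-m}$ are positive.

Condition on all absolute values and reveal the signs in increasing order of the index. These blocks of $m$ indices are disjoint. By Proposition 1, each is entirely positive with conditional probability at least $2^{-m}\ge\ell^{-30}/2$. If there are $n^{0.04}$ successful trials, the probability that none gives a gate is at most $\exp(-n^{0.03})$. A union bound over $k$ and $h$ completes the proof. ∎

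**Lemma 6.** *If $\Theta(x)\in G$, then at $x$:*

1. *$q_k\le D_k$ for $k\ge j_0$, and $q_k\ge(1-|c_{k-1}|)D_k/2$ for $k>j_0$;*
2. *$q_1\le n^{3j_0}$;*
3. *$|y_j|\ge(1-\ell^{-29})D_j$ at every gate $j$.*

*Proof.* We use $q_k=R_k+c_{k-1}q_{k-1}$. By (G2), $q_j<R_j$ for some $j\le j_0$, and induction gives $q_k\le D_k$ for $k\ge j$. The lower bound follows from $R_k>D_{k-1}$ and $R_k>D_k/2$.

For $k<j_0$, (G1) gives $q_k\le n^2|q_{k+1}-R_{k+1}|\le n^2\max(q_{k+1},D_{j_0})$. Since $D_{j_0}\le n^{j_0}$, part 2 follows.

At a gate, iterating the recursion $m$ times gives $q_j\ge(1-\ell^{-30})^m(D_j-D_{j-m})$. Moreover $D_{j-m}\le\ell^{-30}D_j$ and $|s_j|\ge1-\ell^{-30}$. Since $m+2\le\ell$, part 3 follows. ∎

### A.3 A gradient lemma

**Lemma 7.** *Let $t\mapsto x(t)\in\mathbb R^{n+1}$ be affine, and let $J=\{t\in[0,1]:\Theta(x(t))\in G\}$. Outside a subset of $J$ of measure at most $7/\ell$, every $t\in J$ satisfies*
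$$\Big|\frac{d}{dt}q_a(x(t))\Big|\le HD_a\qquad\text{for all }a>j_0.$$

*Proof.* Regard $w_k,y_k,q_k$ as functions of $t$. The functions $w_n$ and $y_k$ are affine. On $J$ we have $|w_n|\le D_n$ and $|y_k|\le D_k$ for $k\ge j_0$. Hence $|J|\le2/n$ unless
$$|w_n'|\le nD_n,\qquad |y_k'|\le nD_k\quad(k\ge j_0).\tag{5}$$
We therefore assume (5).

Say that $w_k$ is *$r$-analytic at $t$* if its restriction to $(t-r,t+r)$ extends holomorphically to the disc $|z-t|<r$, with modulus at most $nD_k$.

**Step 1: two exceptional sets.** Call $t\in J$ *sparse* if $|J\cap(t-r,t+r)|\le2r/\ell$ for some $r\in(0,1]$. These intervals lie in $[-1,2]$. Any compact subset of their union is covered by finitely many of them, with overlap at most two. So the sparse points lie in a set of measure at most $6/\ell$.

We next claim that, outside a set of measure $O(n^{-2})$, the following holds for every $k$ and every $r\in\{1,2^{-1},\dots,2^{-n}\}$. If $w_k$ is $r$-analytic at $t$, then
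$$|w_k'(z)-w_k'(t)|\le\frac{|w_k'(t)|+D_k}{n}\qquad\text{for }|z-t|\le rn^{-8}.\tag{6}$$

To see this, fix $k$ and $r$, and divide $[0,1]$ into intervals of length $r/8$. Consider one that contains a point of $r$-analyticity, and let $t_0$ be its center. Cauchy's estimate gives $|w_k'|\le4nD_k/r$ on $|z-t_0|\le r/2$. Hence the Taylor polynomial $p$ of $w_k'$ of degree $2n$ satisfies $|w_k'-p|\le n^{-2}D_k$ on $|z-t_0|\le r/4$.

If $p=0$, then (6) follows. Otherwise remove the points within $rn^{-5}$ of a complex zero of $p$, a set of measure at most $4rn^{-4}$. For a remaining $t$ and $|z-t|\le rn^{-8}$, factoring $p$ gives
$$|p(z)/p(t)-1|\le(1+n^{-3})^{2n}-1\le3n^{-2},$$
which implies (6). Summing over the intervals, $k$ and $r$ proves the claim.

Fix $t\in J$ outside both exceptional sets. From now on $c_i$, $q_i$, $A_{i,k}$ and $\Gamma_{i,k}$ are evaluated at $t$.

**Step 2: propagation of analyticity.** Let $(w,y)=q(c,s)$ be real polar coordinates, and let $\xi,\xi'\in\mathbb C$ satisfy $|\xi|+|\xi'|\le q/10$. The principal root $\tilde q=((w+\xi)^2+(y+\xi')^2)^{1/2}$ is holomorphic in this range. Taylor's formula gives an absolute $C_0\ge1$ with
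$$|\tilde q-q|\le q/4,\qquad |\tilde q-q-c\xi|\le C_0\big(|\xi'|+|\xi|^2/q\big).\tag{7}$$
Put $\kappa=1/(100C_0)$ and $V=\exp(n^{0.37})$.

Suppose that $w_k$ is $r$-analytic at $t$, with $r$ as in Step 1. Write $\beta=w_k'(t)/D_k$ and $\bar\beta=\max(|\beta|,V)$. Suppose that $j$ and $r'>0$ satisfy
$$\max(j_0,k-n^{0.7})\le j<k,\qquad r'\le rn^{-8},\qquad \bar\beta r'\,\Gamma_{j,k}\le\kappa.\tag{8}$$
We claim that for $j\le i\le k$ the function $w_i$ is $r'$-analytic at $t$, and that on $|z-t|<r'$,
$$f_i(z):=\frac{w_i(z)-w_i(t)}{D_kc_{i+1}\cdots c_k}\quad\text{satisfies}\quad|f_i(z)-\beta(z-t)|\le\tfrac12\bar\beta|z-t|.\tag{9}$$

For $i=k$, (6) bounds the error in (9) by $2\bar\beta|z-t|/n$. Assume the claim down to some $i>j$. Then $|f_i|\le2\bar\beta|z-t|$ and $|w_i(z)-w_i(t)|=D_iA_{i,k}|f_i|$. By Lemma 6 and (5),
$$\frac{|w_i(z)-w_i(t)|+|y_i(z)-y_i(t)|}{q_i}\le4\bar\beta r'A_{i,k}\chi_i+2n^4r'\le\frac1{10}.$$
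So (7) applies. The function $w_{i-1}$ extends to the disc, with modulus at most $D_{i-1}+D_i/4\le nD_{i-1}$, and
$$|f_{i-1}-f_i|\le C_0\Big(\frac{n^3|z-t|}{A_{i,k}}+2A_{i,k}\chi_i|f_i|^2\Big).$$

Sum this bound over the levels treated so far. By (G3), $A_{i,k}\ge\exp(-n^{0.36})$, so the first terms total at most $V|z-t|/n$. By (8), the second terms total at most $8C_0\kappa\bar\beta|z-t|$. The whole error is at most $(3/n+0.08)\bar\beta|z-t|$, which closes the induction.

**Step 3: crossing a block of levels.** Let $k>j_0$, and suppose that $w_k$ is $r$-analytic at $t$, with $r$ as in Step 1 and $r\le V^{-2}e^{-\sqrt\Lambda}$. Let $k'<k$ be the least integer $j\ge\max(j_0,k-n^{0.7})$ with $\Delta_k-\Delta_{j+1}\le\sqrt\Lambda$. We show that
$$w_{k'},\dots,w_k\ \text{ are }\ r\exp(-2n^{0.05})\text{-analytic at }t.\tag{10}$$

If $|\beta|<V$, then (G1) and (G3) give $\Gamma_{k',k}\le n^6\exp(n^{0.36}+\sqrt\Lambda)$. Thus (8) holds with $j=k'$ and $r'=rn^{-8}$, and (10) follows.

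Now let $|\beta|\ge V$. Cauchy's estimate gives $|\beta|\le n/r$, so $h=\lceil\log(n^8/(|\beta|r))\rceil\ge1$. Suppose that $A_{i,k}\ge\exp(h+n^{0.05})$ for some $i\in[k',k)$. By (G4) there is a gate $j\in[k',k)$ with $A_{j,k}\ge e^h$. Then (8) holds for this $j$ and
$$r'=\frac{\kappa}{2\ell^{12}|\beta|A_{j,k}}.$$

Take any $z\in J$ with $|z-t|<r'$, including $z=t$. Lemma 6 and (5) give $|y_j(z)|\ge(1-2\ell^{-29})D_j$ and $q_j(z)\le D_j$. Therefore $|w_j(z)|\le\ell^{-14}D_j$. Combining this with (9),
$$\tfrac12D_jA_{j,k}|\beta|\,|z-t|\le|w_j(z)-w_j(t)|\le2\ell^{-14}D_j.$$
Hence $|z-t|\le8r'/(\kappa\ell^2)\le r'/\ell$. This makes $t$ sparse, a contradiction.

It follows that $A_{i,k}<\exp(h+n^{0.05})$ throughout the block. Thus $\Gamma_{k',k}\le3n^{14}\exp(n^{0.05})/(|\beta|r)$. So (8) holds with $j=k'$ and $r'=r\exp(-2n^{0.05})$, which proves (10).

**Step 4: iteration.** Let $r$ be the largest power of two not exceeding $V^{-2}e^{-\sqrt\Lambda}$. By (5), $w_n$ is $r$-analytic at $t$. Apply Step 3 repeatedly, rounding each new radius down to a power of two.

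Each block except the last has length $\lfloor n^{0.7}\rfloor$ or satisfies $\Delta_k-\Delta_{k'}>\sqrt\Lambda$. So there are at most $2n^{0.3}+\sqrt\Lambda$ blocks. Every radius that occurs satisfies
$$\log(1/r)\le2n^{0.37}+\sqrt\Lambda+1+3n^{0.05}(2n^{0.3}+\sqrt\Lambda)\le\log(H/n).$$
In particular $r\ge2^{-n}$, as Step 1 requires. Thus every $w_i$ with $i\ge j_0$ is $(n/H)$-analytic at $t$. Cauchy's estimate gives $|q_a'(t)|=|w_{a-1}'(t)|\le HD_a$ for $a>j_0$. ∎

### A.4 The angles covered by one Gaussian

For $\gamma=\mathcal N(\mu,\Sigma)$, let $K_\gamma$ consist of those $\theta\in G$ for which $\Theta^{-1}(\theta)$ meets $\mu+n\Sigma^{1/2}\mathbb B$ and
$$\|\Sigma^{1/2}\nabla q_a\|\le nHD_a\qquad\text{for all }a>j_0.\tag{11}$$

**Lemma 8.** *If $Z\sim\gamma$, then $\mathbb P(\Theta(Z)\in G\setminus K_\gamma)\le29/\ell$.*

*Proof.* Fix a unit vector $\omega$. Write $Z=Z_0+t\Sigma^{1/2}\omega$, where $t$ is standard normal and independent of $Z_0$. The maxima of the standard normal density on the intervals $[i,i+1]$, $i\in\mathbb Z$, sum to less than $2$. Applying Lemma 7 on each interval gives
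$$\mathbb P\big(\Theta(Z)\in G,\ |\langle\omega,\Sigma^{1/2}\nabla q_a(Z)\rangle|>HD_a\text{ for some }a>j_0\big)\le14/\ell.$$

Now average over $\omega$ uniform on the sphere. For any vector $u$, the event $|\langle\omega,u\rangle|\ge\|u\|/n$ has probability at least $1/2$. So the probability that $\Theta(Z)\in G$ and (11) fails is at most $28/\ell$. Finally, $\mathbb P(Z\notin\mu+n\Sigma^{1/2}\mathbb B)\le(n+1)/n^2$ by Markov's inequality. ∎

**Lemma 9.** *If $\Sigma$ belongs to the class with cost $\mathcal C$, then for every real $\lambda$,*
$$U(K_\gamma\cap\{\mathcal C>\lambda\})\le\exp\{-\lambda+O(n\log H)\}.$$

*Proof.* Split the set according to the values of $\lfloor S_1\rfloor,\dots,\lfloor S_n\rfloor$. On $G$ we have $|S_{k+1}-S_k|\le2\ell$, so there are at most $(5\ell)^n$ parts. Let $K$ be a nonempty part, and put $\widetilde K=X([\frac12,1]\times K)$.

On $\widetilde K$ we have $n^{-3}D_k/2\le q_k\le D_k$ for all $k$. The density of $U$ is at most $1$. By the Jacobian formula, it therefore suffices to prove
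$$|\widetilde K|\le\exp\{-\lambda+O(n\log H)\}\prod_kD_k.\tag{12}$$
The bound (11) holds on $\widetilde K$, because $\nabla q_a$ depends only on $\theta$. Part 2 of Lemma 6 gives
$$\widetilde K\subset\mu+n\Sigma^{1/2}\mathbb B+H\mathbb B.\tag{13}$$

Choose $\theta^*\in K$, with walk $S^*$. For $i>j_0$, let $a(i)$ be the first minimizer of $S^*$ on $(j_0,i]$, and put $L_i^*=S_i^*-S_{a(i)}^*$. The level sets of $a(\cdot)$ are intervals $[a,b]$ on which $a(i)=a$. Since $|S_j^*|\le2\ell j_0$ for $j\le j_0+1$, and $|S_j-S_j^*|\le1$ on $K$ for all $j$,
$$\sum_{i>j_0}L_i^*\ge W(\theta^*)-O(n\ell^2),\qquad \frac{P_i}{P_{a(i)}}\ge e^{L_i^*-2}\,\frac{D_{a(i)}}{D_i}\quad\text{on }K.\tag{14}$$

**Full class.** Let $\mathcal E=2n(\Sigma+H^2I)^{1/2}\mathbb B$. By (13), $\widetilde K\subset\mu+\mathcal E$. By (11), at every point of $\widetilde K$,
$$\langle\nabla q_a,\xi\rangle\le4n^2HD_a\qquad(\xi\in\mathcal E,\ a>j_0).\tag{15}$$

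Take one of the intervals $[a,b]$, and let $d=b-a+1$. Fix $w_n$ and all $y_i$ with $i>b$, which also fixes $w_b$. Let $Y\subset\mathbb R^d$ be the set of $(y_a,\dots,y_b)$ that can then be completed to a point of $\widetilde K$.

Intersect $\mathcal E$ with the subspace on which the fixed coordinates vanish, and project onto the coordinates $y_a,\dots,y_b$. Call the resulting ellipsoid $\mathcal E'$. Every section of an ellipsoid is contained in a translate of the parallel central section. Hence
$$|Y|\le|\mathcal E'|.\tag{16}$$

Next consider the map $g=(\partial q_a/\partial y_i)_{a\le i\le b}$ on $Y$. Since $q_a$ does not depend on $y_1,\dots,y_{a-1}$, (15) shows that $g(Y)\subset4n^2HD_a(\mathcal E')^\circ$, where the circle denotes the polar body.

By (4), the value of $g$ and the signs of $c_a,\dots,c_b$ determine $\theta_a,\dots,\theta_b$ in turn. These angles and $w_b$ determine $y_b,\dots,y_a$ through (3). So $g$ is at most $2^d$-to-one on $Y$.

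The maps from $(y_i)$ to $(\theta_i)$ and from $(\theta_i)$ to $g$ are both triangular. Their diagonal derivatives are $c_i/q_i$ and $c_i\prod_{a\le j<i}c_j$, respectively. By (14),
$$|\det Dg|=\prod_{i=a}^b\frac{c_i^2P_i}{q_iP_a}\ge\prod_{i=a}^b\frac{e^{L_i^*-2}D_a}{n^4D_i^2}.$$
The area formula now gives
$$|Y|\le(8e^2n^6H)^d\,|(\mathcal E')^\circ|\prod_{i=a}^bD_i^2e^{-L_i^*}.\tag{17}$$

The product $|\mathcal E'|\,|(\mathcal E')^\circ|$ is the squared volume of the unit ball of $\mathbb R^d$, hence at most $4^d$. Multiplying (16) and (17) and taking square roots,
$$|Y|\le H^d\prod_{i=a}^bD_ie^{-L_i^*/2}.$$
Apply Fubini's theorem one interval at a time, starting from the largest indices. The remaining coordinates satisfy $|w_n|\le D_n\le n^n$ and $|y_i|\le D_i$ for $i\le j_0$. Together with (14) and $W(\theta^*)/2>\lambda$, this proves (12).

**Flexible class.** Let $\sigma_i^2$ be the entry of the diagonal part of $\Sigma$ that belongs to $y_i$. Since $\Sigma$ dominates its diagonal part, (4) and (11) give
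$$\sigma_i|s_i|P_i/P_{a(i)}\le nHD_{a(i)}\qquad(i>j_0).$$
Using (14) and $D_ie^{-L_i^*}\ge1$, we get $n\sigma_i+H\le H^2D_ie^{-L_i^*}$.

Project $\widetilde K$ onto the coordinates $y_i$ with $i>j_0$. By (13), the image lies in the sum of a line in the direction of the projected $v$ and a box with half-widths $H^2D_ie^{-L_i^*}\ge1$. Only points of the line with supremum norm at most $2H^2D_n$ are needed. So $O(H^2D_n)$ translates of the doubled box cover the image. Bounding the other coordinates as before, we obtain (12) from (14) and $W(\theta^*)>\lambda$.

**Isotropic class.** Taking $a=j_0+1$ in (11) gives $\sigma\le H^2$. By (13), $\widetilde K$ lies in a ball of radius $H^3$. Since $\sum_k\log D_k>\lambda$, (12) follows. ∎

### A.5 Proof of Theorem 2

**Lower bound.** Consider a mixture with components $\gamma_1,\dots,\gamma_M$. Put $\lambda=\log M+E_n$ and
$$\mathcal A=(G\cap\{\mathcal C>\lambda\})\setminus\bigcup_iK_{\gamma_i}.$$
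By Lemma 8, the mixture gives $\mathcal A$ mass at most $29/\ell$. By Lemmas 5 and 9,
$$U(\mathcal A)\ge U(\mathcal C>\lambda)-o(1)-\exp\{-E_n+O(n\log H)\}.$$
The last term tends to zero if the constant in $E_n$ is large enough.

**Upper bound.** For each $\lambda\ge0$ we construct a mixture of $\exp\{\lambda+O(n\ell)\}$ components with error at most $U(\mathcal C>\lambda)+o(1)$. This suffices, since the claimed bound is trivial when $\log M<E_n$.

*Cells.* Put $\eta=n^{-20}$ and partition $\mathbb T^n$ into cubes of side $2\pi\eta$. Retain the cubes that contain a point satisfying (G1) and $\mathcal C\le\lambda$. The others have total mass at most $U(\mathcal C>\lambda)+o(1)$.

On a retained cube we have $|c_k|\ge n^{-2}/2$ and $n^{-3}D_k/4\le\rho_k\le D_k$. Each $L_k$ varies there by $O(n^{-17})$, so $\mathcal C\le\lambda+1$. Divide the $k$th side into $\lceil e^{L_k/2}\rceil$ equal parts, using the value of $L_k$ at the center of the cube. Since $L_k\le\log D_k$, we have $W/2\le\mathcal C$ in every class. So the cube splits into at most $2^ne^{\lambda+1}$ cells. By convexity of total variation, it suffices to approximate $U$ conditioned on each cell with a uniform error $o(1)$.

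Fix a cell, and evaluate $F,\nu,\rho_k,c_k,s_k,P_k,S_k,L_k$ at its center. Its half-widths satisfy $h_k\asymp\eta e^{-L_k/2}$. Define
$$Q=X([1-\eta,1+\eta]\times\text{cell}),\qquad \Pi=\Big\{F+\eta u_0\nu+\sum_kh_ku_k\,\partial_kF:\ \|u\|_\infty\le1\Big\}.$$
On the parameter box of $Q$ we have $q_k=\rho_k+O(\eta D_k)>0$. So the Jacobian and the density of $U$ are constant there up to a factor $1+O(n^4\eta)$. Hence $|Q|=(1+o(1))|\Pi|$, and the uniform law on $Q$ projects to within $o(1)$ of $U$ conditioned on the cell.

*Linearization.* We show that the uniform laws on $Q$ and $\Pi$ are close. Let $x\in\Pi$ have coordinates $u$. The linearized changes $l_k$ of $q_k$ satisfy
$$l_1=\eta u_0,\qquad l_{k+1}=c_kl_k-s_k\rho_kh_ku_k,$$
so $l_k=O(\eta D_k)$. Put $r_k=q_k(x)-\rho_k-l_k$ and $r_{n+1}=0$. After rotation through minus the $k$th central angle, the vector $(w_k(x),y_k(x))$ equals
$$\big(\rho_k+l_k+c_kr_{k+1},\ \ \rho_kh_ku_k-s_kr_{k+1}\big).\tag{18}$$

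We prove by downward induction that $|r_{k+1}|\le n^{-10}\rho_kh_k$. If this holds at level $k$, then (18) gives $|r_k|\le|c_k||r_{k+1}|+2\rho_kh_k^2$. Write $\underline S_k=\min_{j\le k}S_j$. This sequence is nonincreasing, and $P_kD_kh_k^2\asymp\eta^2e^{\underline S_k}$. Therefore
$$P_k|r_k|\le2\sum_{i\ge k}P_iD_ih_i^2=O\big(n\eta^2e^{\underline S_k}\big).$$
For $k\ge2$ this gives $|r_k|=O(n^3D_{k-1}h_{k-1}^2)=O(n^{-14}\rho_{k-1}h_{k-1})$, which closes the induction. For $k=1$ it gives $r_1=O(n\eta^2)$.

By (18), the $k$th angle of $x$ differs from the central one by $h_k(u_k+O(n^{-10}))$. Also $q_1(x)=1+\eta(u_0+O(n^{-10}))$. Thus $x\in Q$ whenever $\|u\|_\infty\le1-n^{-2}$. Since $|Q|=(1+o(1))|\Pi|$, the two uniform laws differ by $o(1)$ in total variation.

*Gaussian approximation.* Suppose that noise with law $\mathcal N(0,\Sigma)$ has standard deviation at most $n^{-3}$ in each coordinate $u_k$. Let $\varphi$ be its density, and let $f$ be the convolution of $\varphi$ with the uniform density on $\Pi$. Then $f\le1/|\Pi|$ and $\int_\Pi f=1-O(n^{-2})$.

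Draw $N=\lceil n^2|\Pi|/\sqrt{\det\Sigma}\,\rceil$ independent uniform centers in $\Pi$, and let $\hat f$ be the average of the corresponding translates of $\varphi$. By Cauchy–Schwarz and $\int\varphi^2\le(\det\Sigma)^{-1/2}$,
$$\mathbb E\int_\Pi|\hat f-f|\le\Big(\frac{|\Pi|}{N}\int\varphi^2\Big)^{1/2}\le\frac1n.$$
Some choice of centers therefore gives a mixture within $O(1/n)$ of the uniform law on $\Pi$. Projection does not increase this distance.

*Choice of covariance.* In the full class, choose $\Sigma$ so that the $u_k$ are independent with standard deviation $n^{-3}$. Then $N=e^{O(n\ell)}$ for each cell, which gives the required count.

In the flexible class, take $\Sigma$ diagonal. Give $y_i$ the standard deviation
$$n^{-40}D_ie^{-L_i}=n^{-40}e^{\underline S_i}/P_i,$$
and give $w_n$ the same standard deviation as $y_n$. In the isotropic class take $\sigma=n^{-40}$, which is no larger in any coordinate.

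To check the condition on the noise, note that $du_0=dq_1/\eta$ and $du_k=d\theta_k/h_k$ at the center. Differentiating (3) gives $|\partial q_1/\partial y_i|\le P_i$, and
$$\Big|\frac{\partial\theta_k}{\partial y_i}\Big|\le\frac{P_i}{|c_k|P_k\rho_k}\quad(i\ge k),\qquad \frac{\partial\theta_k}{\partial y_i}=0\quad(i<k).$$
The bounds for $y_n$ also hold for $w_n$. Since $\underline S_i\le\underline S_k\le0$ for $i\ge k$, each ambient coordinate contributes at most $n^{-20}$ to the standard deviation of $u_0$. It contributes $O(n^{-35}e^{-L_k}/h_k)=O(n^{-15})$ to that of $u_k$. So the condition holds.

In both of these classes,
$$\sqrt{\det\Sigma}\ge e^{-\lambda-O(n\ell)}\prod_kD_k.$$
The volumes $|\Pi|$ of the cells of one cube sum to at most $\prod_kD_k$. Hence each cube needs $\exp\{\lambda+O(n\ell)\}$ components, including the rounding in $N$. There are $n^{20n}$ cubes, which completes the proof. ∎

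### A.6 Proofs of Theorems 3 and 4

In the isotropic class the cost is deterministic, and $E_n=O(n^{1.56})$. Theorem 2 therefore gives
$$\log M_\varepsilon=\sum_k\log D_k+O(n^{1.56}).$$
The sum is at least $\binom n2\log2$, and it equals $\binom n2\log(2+\delta)$ for the radii (2). This proves both theorems for that class. For the other classes, write $\mathcal C=\vartheta W$ with $\vartheta=1/2$ or $\vartheta=1$.

*Proof of Theorem 3.* Put $t_\varepsilon=\vartheta\pi b_\varepsilon/(2\sqrt3)$. Fix $0<t<t_\varepsilon$, and let $\log M\le tn^{3/2}$.

If $\Lambda\le n^{0.8}$, then $E_n=O(n^{1.45})$ and $W\ge W^0$. Theorem 2 and Proposition 1 give
$$e(M)\ge\mathbb P\Big(\frac{\vartheta\pi}{2\sqrt3}\int_0^1|B_s|\,ds>t\Big)-o(1)>\varepsilon.$$

Now let $\Lambda>n^{0.8}$. The increments of $\Delta_k$ are at most $\ell$, so
$$\Lambda^2=\sum_{k\ge2}(\Delta_k^2-\Delta_{k-1}^2)\le2\ell\sum_k\Delta_k.$$
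Since $L_k\ge S_k$, it follows that $W\ge\Lambda^2/(2\ell)-O_p(n^{3/2})$. Both $E_n$ and $n^{3/2}$ are $o(\Lambda^2/\ell)$, so Theorem 2 gives $e(M)\to1$.

The two estimates are uniform in the radii. Hence $\liminf n^{-3/2}\log M_\varepsilon^*\ge t_\varepsilon$.

Conversely, the radii (2) with $\delta=o(n^{-1/2})$ have $\Lambda=o(\sqrt n)$. By Proposition 1, $W=W^0+o(n^{3/2})$. For $t>t_\varepsilon$ and $M=\lceil\exp(tn^{3/2})\rceil$, the upper bound in Theorem 2 then gives $e(M)<\varepsilon$ for large $n$. ∎

*Proof of Theorem 4.* Here $\Delta_k=(k-1)\log(1+\delta/2)$. Since $S_k\le L_k\le S_k+\max_j|S_j^0|$,
$$W=\binom n2\log(1+\delta/2)+O_p(n^{3/2}).$$
Because $E_n=o(n^2)$, Theorem 2 gives $n^{-2}\log M_\varepsilon\to\frac\vartheta2\log(1+\delta/2)$. ∎
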